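# Nonlinear Prediction of Long-Range Dependent Time Series from a Finite Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the smallest mean squared error with which a long-memory linear process can be forecast from its last $k$ values, all nonlinear predictors being allowed. For memory parameter $d$ and any i.i.d. innovations of variance 1, this error is $1+c(d,J)/k+o(1/k)$, where $J\in[1,\infty]$ is the Fisher information of the innovations and
$$c(d,J)=\frac1J\Big[d^2+\frac1{\pi^2}\operatorname{arcsinh}^2\big(\sqrt{J-1}\,\sin \pi d\big)\Big],\qquad c(d,\infty)=0 .$$
The AR($k$) predictor is thus optimal at this order only for Gaussian innovations, and the rate $1/k$ can be beaten exactly when $J=\infty$. For sums over a horizon proportional to $k$, the gain affects the leading term of the error. We also reduce finite-past prediction of general invertible linear processes to a Gaussian problem, and deduce a second-order Szegő theorem for their entropy.

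---

When the whole past of an invertible linear process with independent innovations is known, the Wiener–Kolmogorov predictor is the best of all predictors. When only $k$ values are known there is an excess error, which decays slowly under long memory. Godet (2007) compared truncation of the Wiener–Kolmogorov series with AR($k$) fitting, and found that for fractional noise both lose a term of order $1/k$. For the best linear predictor this order goes back to Ibragimov and Solev (1968). The equivalent $d^2/k$ is due to Inoue (2000, 2008), and to Chigansky and Kleptsyna (2025) for fractional Gaussian noise. These results do not say how much of the loss is due to the missing data and how much to linearity.

Less is known about nonlinear predictors. Kanter (1979) gave a lower bound for their error. Shepp, Slepian and Wyner (1980) treated MA(1) processes with particular laws, and Breidt and Hsu (2005) gave numerical methods for finite moving averages. We know of no exact result under long memory.

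The closest work in method comes from filtering. Masreliez (1975) inserted the score of the noise into the Kalman filter. Goggin (1992) proved that filtering score-transformed data is asymptotically optimal for a slowly varying AR(1) signal. Banerjee and Gurvich (2025) obtained rates in that model, under smoothness and Poincaré assumptions. We borrow the score transformation and the use of a Bayesian Cramér–Rao bound. Our signal has no finite-dimensional state, so we need estimates that are free of the dimension.

Section 1 gives the model. Section 2 shows, for general filters, that the optimal error depends asymptotically on the innovation law only through $J$. Section 3 computes this error under long memory, with no assumption on the law beyond a finite variance. Four technical lemmas are proved in the Appendix.

## 1 Model

Let $(\varepsilon_n)_{n\in\mathbb Z}$ be i.i.d. with mean 0 and variance 1, and let
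$$X_n=\sum_{j\ge0}b_j\varepsilon_{n-j},\qquad b_0=1,\quad \sum b_j^2<\infty .$$
We assume that $\varepsilon_n$ lies in the closed linear span of $\{X_m,\ m\le n\}$, and define $(a_j)$ by $\sum a_jz^j=1/\sum b_jz^j$. In Section 3 we add the long-memory condition
$$b_j\sim L(j)\,j^{d-1},\qquad a_j\sim-\frac{d\sin\pi d}{\pi}\,\frac{j^{-d-1}}{L(j)},\tag{LM}$$
where $0<d<1/2$ and $L$ is slowly varying. Causal invertible FARIMA processes satisfy (LM). Inoue (2000) gives other sufficient conditions.

If $\varepsilon_0$ has an absolutely continuous density $p$, put $\psi=-p'/p$ and $J=\mathbb E\psi(\varepsilon_0)^2$. Otherwise put $J=\infty$. When $J<\infty$, integration by parts gives
$$\mathbb E[\psi(\varepsilon_0)G(\varepsilon_0)]=\mathbb E\,G'(\varepsilon_0)\quad\text{for Lipschitz }G.\tag{1}$$
Hence $J\ge1$, with equality only for the Gaussian law. Also, $\chi(x):=\psi(x)-x$ is orthogonal to $1$ and $x$ in $L^2(p)$. For every law (Huber 1981, Chapter 4, Theorem 4.2),
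$$J=\sup\big\{(\mathbb E\phi'(\varepsilon_0))^2/\mathbb E\phi(\varepsilon_0)^2:\ \phi\in C_c^\infty,\ \mathbb E\phi(\varepsilon_0)^2>0\big\}.\tag{2}$$
We call $\phi\in C^2$ a *$\gamma$-score* if $\phi'$ and $\phi''$ are bounded, $\mathbb E\phi'(\varepsilon_0)=1$ and $\operatorname{Var}\phi(\varepsilon_0)\le1/\gamma$. By (2), one exists for each $\gamma<J$.

For $t\geq1$, the residuals of the truncated predictor are
$$Y_t:=\sum_{j=0}^{t-1}a_jX_{t-j}=\varepsilon_t+S_t,\qquad S_t=\sum_{u\ge1}h_{t,u}\,\varepsilon_{1-u},$$
where
$$h_{t,u}=\sum_{s=1}^{t}a_{t-s}b_{s+u-1}=-\sum_{i=0}^{u-1}b_i\,a_{t+u-1-i}.\tag{3}$$
The variables $Y_1,\dots,Y_k$ have the same linear span as $X_1,\dots,X_k$ and generate the same $\sigma$-field $\mathcal F_k$. The optimal excess error is therefore
$$\Delta_k:=\mathbb E\big(X_{k+1}-\mathbb E[X_{k+1}|\mathcal F_k]\big)^2-1=\mathbb E\big(S_{k+1}-\mathbb E[S_{k+1}|\mathcal F_k]\big)^2 .$$
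We shall compare it with
$$\delta_k(\gamma):=\min_{w\in\mathbb R^k}\Big\{\mathbb E\Big(S_{k+1}-\sum_{t=1}^k w_tS_t\Big)^2+\frac{\|w\|^2}{\gamma}\Big\}.\tag{4}$$
This is the error in predicting a Gaussian signal with the covariance of $(S_t)$, observed in Gaussian white noise of variance $1/\gamma$. The excess error of the AR($k$) predictor is $\delta_k:=\delta_k(1)$, which decreases to 0. That of the truncated predictor is $\delta_k(0):=\mathbb ES_{k+1}^2$. If $K_n$ is the covariance matrix of $(S_1,\dots,S_n)$, Schur complements give
$$\det(I+\gamma K_n)=\prod_{k=0}^{n-1}\big(1+\gamma\delta_k(\gamma)\big).\tag{5}$$

Let $H=(h_{t,u})$, and let $H_k$ consist of its first $k$ rows. For $q\in\ell^2$,
$$\min_w\big\{\|q-H_k^*w\|^2+\|w\|^2/\gamma\big\}=\langle q,\rho\rangle,\qquad \rho=(I+\gamma H_k^*H_k)^{-1}q .\tag{6}$$
The minimiser is $w=\gamma H_k\rho$, and it satisfies $q-H_k^*w=\rho$.

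We write $\langle x,\varepsilon\rangle=\sum x_u\varepsilon_u$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The variables $\langle x,\varepsilon\rangle$ with $\|x\|\le1$, and all their conditional expectations, have uniformly integrable squares. Indeed, $\varepsilon_u$ is the sum of a centred bounded part, which gives bounded fourth moments, and a centred part of arbitrarily small variance.

## 2 Best Prediction of Linear Processes

The theorems of this section use the following assumption.

**(A)** $J<\infty$, $\mathbb E\varepsilon_0^4<\infty$, and $\{p>0\}$ is an interval.

### 2.1 Comparison with a Gaussian Problem

We begin with arbitrary linear observations. Let $V\subset\ell^2(\mathbb Z)$ be a finite-dimensional subspace with orthogonal projection $P$. Let $\mathcal F_V$ be generated by the $\langle x,\varepsilon\rangle$, $x\in V$. For $W\subset\mathbb Z$ put
$$\|x\|_J^2=\sum_{u\notin W}x_u^2+\frac1J\sum_{u\in W}x_u^2,\qquad 
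\ell_u=\begin{cases}1-P_{uu},&u\in W,\\ P_{uu},&u\notin W.\end{cases}$$
Thus $\ell_u$ is small if $u\in W$ and $\varepsilon_u$ is almost observed, or if $u\notin W$ and $\varepsilon_u$ is almost uncorrelated with the observations. Given $Z=\langle z,\varepsilon\rangle$, let $r$ be the element of $z+V$ with least $\|\cdot\|_J$, and put $\mathcal E=Z-\mathbb E[Z|\mathcal F_V]$.

**Theorem 2.1.1.** *Assume (A). For each $\eta>0$ there is a constant $C$, depending only on $\eta$ and the innovation law, such that for all $V$, all finite $W$ and all $z$,*
$$\Big|\,\|\mathcal E\|_2-\|r\|_J\Big|\le\eta\|r\|+C\Big(\sum_u r_u^2\,\ell_u\Big)^{1/2}.$$

The proof uses three lemmas. The first controls the linearisation of a nonlinear predictor.

**Lemma 2.1.1.** *Let $W$ be finite and $M=(M_{uv})_{u\in W,v\in\mathbb Z}$. Put $m_u=\sum_vM_{uv}^2$ and $\xi_u=\sum_vM_{uv}\varepsilon_v$. Let $\zeta\in C^2$ have bounded first and second derivatives, with $\mathbb E\zeta'(\varepsilon_0)=0$, and let*
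$$R=\sum_{u\in W}c_u\big[\zeta(\varepsilon_u+\xi_u)-\zeta(\varepsilon_u)\big].$$

*(i) If $M$ has operator norm at most $C_0$ and $\mathbb E\varepsilon_0^4<\infty$, then $\operatorname{Var}R\le C\sum c_u^2m_u$.*

*(ii) If $(|M_{uv}|)$ has operator norm at most $C_0$, then $\operatorname{Var}R\le C\sum c_u^2\,\omega(m_u)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.*

*Here $C$ and $\omega$ depend only on $C_0$, $\zeta$ and the innovation law.*

*Proof.* See Appendix 4.1. ∎

The second is a variant of the inequality of Van Trees (1968).

**Lemma 2.1.2.** *Let $J<\infty$ and let $W$ be arbitrary. Put $F=\mathbb E[\langle r,\varepsilon\rangle|\mathcal F_V]$ and $N=\sum_{u\notin W}r_u\chi(\varepsilon_u)$. Then*
$$\|r\|_J^2\le\|\mathcal E\|_2\,\|r\|_J+|\mathbb E[FN]| .$$

*Proof.* Call $G$ a *test variable* if $G=\Phi(\langle x_1,\varepsilon\rangle,\dots,\langle x_n,\varepsilon\rangle)$, with $\Phi\in C_c^1$ and $(x_i)$ a basis of $V$. Test variables are dense in $L^2(\mathcal F_V)$, and their gradients $\nabla G=(\partial G/\partial\varepsilon_u)_u$ lie in $V$.

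Put $g_u=r_u/J$ on $W$ and $g_u=r_u$ elsewhere. The minimality of $r$ means that $g\perp V$. Let $\Psi=\sum g_u\psi(\varepsilon_u)$. By (1), $\mathbb E[\Psi G]=\mathbb E\langle g,\nabla G\rangle=0$ for each test variable, so $\mathbb E[\Psi F]=0$. Since $\mathcal E=\langle r,\varepsilon\rangle-F$ and $N$ is orthogonal to $\langle r,\varepsilon\rangle$,
$$\|r\|_J^2=\langle r,g\rangle=\mathbb E[\mathcal E\Psi]=\mathbb E[\mathcal E(\Psi-N)]-\mathbb E[FN].$$
Finally, $\Psi-N=J^{-1}\sum_{u\in W}r_u\psi(\varepsilon_u)+\sum_{u\notin W}r_u\varepsilon_u$ has $L^2$ norm $\|r\|_J$. ∎

The choice $W=\mathbb Z$ gives the usual Van Trees bound, and in particular
$$\delta_k/J\le\Delta_k\le\delta_k .\tag{7}$$
The third lemma shows that the observations say little about $N$. Its integration by parts is related to the variational treatment of Fisher information by Artstein, Ball, Barthe and Naor (2004).

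**Lemma 2.1.3.** *Assume (A). For each $\eta>0$ there is $C$ such that, for all $V$ and all $c\in\ell^2$,*
$$\Big\|\mathbb E\Big[\sum c_u\chi(\varepsilon_u)\Big|\mathcal F_V\Big]\Big\|_2\le\eta\|c\|+C\Big(\sum c_u^2P_{uu}\Big)^{1/2}.$$

*Proof.* Bounded functions with compact support in $\{p>0\}$ form a dense subspace of $L^2(p)$. Those orthogonal to $1$ and $x$ are therefore dense in $\{1,x\}^\perp$. Choose one, $\chi_0$, within $\eta$ of $\chi$. Replacing $\chi$ by $\chi_0$ costs at most $\eta\|c\|$. We may also take $c$ finitely supported.

Let $\tau(x)=p(x)^{-1}\int_x^\infty\chi_0p$. It vanishes outside a compact subinterval of $\{p>0\}$, so it is bounded. For $f\in C^1$ we have $\mathbb E[\chi_0(\varepsilon_0)f(\varepsilon_0)]=\mathbb E[\tau(\varepsilon_0)f'(\varepsilon_0)]$. Taking $f(x)=x$ gives $\mathbb E\tau(\varepsilon_0)=0$.

A test variable satisfies $\partial_uG=\sum_vP_{uv}\partial_vG$. Hence, by (1),
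$$\mathbb E[\chi_0(\varepsilon_u)G]=\mathbb E[\tau(\varepsilon_u)\partial_uG]
=P_{uu}\mathbb E[\chi_0(\varepsilon_u)G]+\sum_{v\ne u}P_{uv}\mathbb E[\tau(\varepsilon_u)\psi(\varepsilon_v)G].$$
So $\sum c_u\chi_0(\varepsilon_u)$ has the same conditional expectation as
$$\sum_uc_uP_{uu}\chi_0(\varepsilon_u)+\sum_{u\ne v}c_uP_{uv}\tau(\varepsilon_u)\psi(\varepsilon_v).$$
The first sum has second moment at most $C\sum c_u^2P_{uu}$. In the second, terms with different pairs $\{u,v\}$ are orthogonal, because $\tau$ and $\psi$ are centred. Its second moment is thus at most $C\sum_{u,v}c_u^2P_{uv}^2=C\sum c_u^2P_{uu}$. ∎

*Proof of Theorem 2.1.1.* We have $|\mathbb E[FN]|\le\|r\|\,\|\mathbb E[N|\mathcal F_V]\|_2$ and $\|r\|\le\sqrt J\|r\|_J$. The lower bound on $\|\mathcal E\|_2$ follows from Lemmas 2.1.2 and 2.1.3.

For the upper bound, take a $\gamma$-score $\phi$ with $1/\gamma\le1/J+\eta^2$, and put $\zeta(x)=x-\phi(x)$. The variables $\hat\varepsilon_u=\sum_vP_{uv}\varepsilon_v$ are $\mathcal F_V$-measurable, and so is
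$$\widehat Z=\langle z-r,\varepsilon\rangle+\sum_{u\in W}r_u\big[\zeta(\hat\varepsilon_u)-\mathbb E\zeta(\hat\varepsilon_u)\big].$$
Define $R$ as in Lemma 2.1.1, with $c=r$ and $M$ formed of the rows of $P-I$ indexed by $W$. Then $\|M\|\le1$, $m_u=\ell_u$, and
$$Z-\widehat Z=\sum_{u\notin W}r_u\varepsilon_u+\sum_{u\in W}r_u\big[\phi(\varepsilon_u)-\mathbb E\phi(\varepsilon_0)\big]-(R-\mathbb ER).$$
The two sums together have second moment at most $\|r\|_J^2+\eta^2\|r\|^2$. Lemma 2.1.1(i) bounds the last term. ∎

### 2.2 Mean Squared Error of the Best Next-Step Predictor

The next theorem holds for every filter of Section 1. The spectral density may be unbounded or have zeros.

**Theorem 2.2.1.** *Assume (A). For each $\eta>0$ there is an integer $m$ such that*
$$|\Delta_k-\delta_k(J)|\le\eta\,\delta_k+m(\delta_k-\delta_{k+m})\qquad(k\ge m).\tag{8}$$
*Consequently:*

*(i) if $\delta_{k+1}/\delta_k\to1$, then $\Delta_k\sim\delta_k(J)$;*

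*(ii) if $\sum\delta_k=\infty$, then $J\sum_{k<n}\Delta_k\sim\log\det(I+JK_n)$.*

*Proof.* Write $X_t=\langle x_t,\varepsilon\rangle$. We apply Theorem 2.1.1 with $V_k=\operatorname{span}(x_1,\dots,x_k)$, $W=\{1,\dots,k\}$ and $Z=X_{k+1}-\varepsilon_{k+1}$. Denote the minimiser by $r^{(k)}$. Then $\|\mathcal E\|_2^2=\Delta_k$ and $\|r^{(k)}\|_J^2=\delta_k(J)\in[\delta_k/J,\delta_k]$.

We first check that $\ell_u\to0$ as $|u|\to\infty$, uniformly in $k$.

- For $u>k$, $\ell_u=0$.
- For $1\le u\le k$, $\ell_u$ is the squared distance from $\varepsilon_u$ to the span of $X_1,\dots,X_k$. This is at most $\delta_{u-1}$.
- For $u\le0$, stationarity bounds $\ell_u$ by the squared norm of the projection of $\varepsilon_0$ on the closed span of $\{X_t,\ t\ge1-u\}$. These spans decrease to $\{0\}$ as $u\to-\infty$, because $(X_{-n})$ has the same covariance as $(X_n)$ and is thus purely non-deterministic.

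Suppose that (8) fails for some $\eta$ and each $m$, at $k=k_m\ge m$. Its left side is at most $\delta_k$, so $\delta_k>0$ and $\delta_k-\delta_{k+m}\le\delta_k/m$. Let $s^{(k)}=z-Pz$, so that $\|s^{(k)}\|^2=\delta_k$. The projection of $s^{(k)}$ on $\operatorname{span}(x_{1-m},\dots,x_k)$ has squared norm $\delta_k-\delta_{k+m}$. The $x_t$ span a dense subspace of $\ell^2(\mathbb Z)$, so along this sequence
$$s^{(k)}/\sqrt{\delta_k}\to0\quad\text{weakly}.\tag{9}$$

All vectors of $z+V_k$ vanish at $u>k$. We may therefore compute $r^{(k)}$ with the fixed inner product $\langle\cdot,\cdot\rangle_J$ associated with $W=\{1,2,\dots\}$. The corresponding orthogonal projections $\Pi_k$ on $V_k$ increase, so they converge strongly. For fixed $y$,
$$\langle r^{(k)},y\rangle_J=\langle s^{(k)},y-\Pi_ky\rangle_J=o(\sqrt{\delta_k}).$$
Thus each coordinate of the bounded sequence $r^{(k)}/\sqrt{\delta_k}$ tends to 0, and $\sum_u(r_u^{(k)})^2\ell_u=o(\delta_k)$. Theorem 2.1.1 now gives $|\Delta_k-\delta_k(J)|=o(\delta_k)$, a contradiction.

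Part (i) follows at once. Part (ii) follows by summing (8), using $\sum_k(\delta_k-\delta_{k+m})\le m\delta_0$ and (5). ∎

Under short memory, the correction brought by $J$ disappears.

**Proposition 2.2.1.** *Assume (A), $\sum(|a_j|+|b_j|)<\infty$ and $\delta_{k+1}/\delta_k\to1$. Then $\Delta_k\sim\delta_k\sim\delta_k(0)$.*

*Proof.* By (3), $H$ is a bounded Toeplitz operator times a compact Hankel operator. Take $q=h_{k+1,\cdot}$ and $\gamma=1$ in (6). Then $\rho$ is the part of $s^{(k)}$ with nonpositive indices. Since (9) now holds along all integers, compactness gives $\|H\rho\|=o(\sqrt{\delta_k})$. As $q=\rho+H_k^*H_k\rho$, also $\|H_kq\|=o(\sqrt{\delta_k})$. By (6), $0\le\delta_k(0)-\delta_k(\gamma)\le\gamma\|H_kq\|^2$ for every $\gamma$. Apply Theorem 2.2.1(i). ∎

### 2.3 Entropy of a Finite Sample

Let $\operatorname{ent}$ denote differential entropy, and put
$$\mathcal I_n=\operatorname{ent}(X_1,\dots,X_n)-n\operatorname{ent}(\varepsilon_0).$$
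This is the mutual information between $(X_1,\dots,X_n)$ and $(X_t)_{t\le0}$. For a Gaussian process it equals $\frac12\log\det(I+K_n)$, and $2\mathcal I_n$ is the second-order term in Szegő's theorem on Toeplitz determinants.

**Theorem 2.3.1.** *Suppose that $p>0$, that $\psi$ is Lipschitz, and that $\delta_k>0$ for all $k$. Then*
$$\mathcal I_{k+1}-\mathcal I_k\sim\tfrac12J\Delta_k .\tag{10}$$
*Hence $\mathcal I_n$ is bounded if and only if $\sum\delta_k<\infty$. If it is unbounded and $\mathbb E\varepsilon_0^4<\infty$, then*
$$\mathcal I_n\sim\tfrac12\log\det(I+JK_n).$$

*Proof.* Here $J<\infty$. Write $\varepsilon=\varepsilon_{k+1}$ and $e=S_{k+1}-\mathbb E[S_{k+1}|\mathcal F_k]$. Then $\varepsilon$ is independent of $(e,\mathcal F_k)$, and
$$i_k:=\mathcal I_{k+1}-\mathcal I_k=\operatorname{ent}(\varepsilon+e\,|\,\mathcal F_k)-\operatorname{ent}(\varepsilon).$$
This is the conditional mutual information of $e$ and $\varepsilon+e$ given $\mathcal F_k$. The variable $e$ equals $\langle s^{(k)},\varepsilon\rangle$ minus its conditional expectation. By (7), the variables $e^2/\Delta_k$ are therefore uniformly integrable.

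Gibbs' inequality gives $i_k\le\mathbb ED(e)$, where $D(x)=\mathbb E[\log p(\varepsilon)-\log p(\varepsilon+x)]$. Since $D'(x)=\mathbb E\psi(\varepsilon+x)$ and $\mathbb E\psi'(\varepsilon)=J$, we have $|D(x)|\le Cx^2$ and $D(x)\sim Jx^2/2$ at 0. Hence $\limsup i_k/\Delta_k\le J/2$.

For the lower bound, fix $A>0$ and $\phi\in C_c^\infty$. Let $\tilde e$ be $e\mathbf 1\{|e|\le A\sqrt{\Delta_k}\}$ minus its conditional mean. Let $e'$ be a conditionally independent copy of $e$, independent of $\varepsilon$. The variational formula for relative entropy, followed by Taylor's formula, gives
$$\begin{aligned}i_k&\ge\mathbb E[\tilde e\,\phi(\varepsilon+e)]+1-\mathbb E\exp\big(\tilde e\,\phi(\varepsilon+e')\big)\\
&=\mathbb E[\tilde ee]\,\mathbb E\phi'(\varepsilon)-\tfrac12\mathbb E\tilde e^2\,\mathbb E\phi(\varepsilon)^2+O(\Delta_k^{3/2}).\end{aligned}$$
Let $k\to\infty$ and then $A\to\infty$. By uniform integrability, $\liminf i_k/\Delta_k\ge\mathbb E\phi'(\varepsilon)-\frac12\mathbb E\phi(\varepsilon)^2$. By (2), the supremum over $\phi$ is $J/2$. This proves (10). The rest follows from (7) and Theorem 2.2.1(ii). ∎

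### 2.4 Conclusion

The best predictor behaves as if the process were Gaussian, with innovation variance 1 before the sample and $1/J$ inside it. Under the short-memory conditions of Proposition 2.2.1 this changes nothing, and even truncation is asymptotically optimal. We now show that long memory separates the three methods.

## 3 The Long-Memory Case

In this section we assume (LM). The innovation law is arbitrary, with mean 0 and variance 1. In particular, (A) is not assumed.

### 3.1 Rescaling the Prediction Problem

**Lemma 3.1.1.** *Fix $\theta\in(d,1/2)$. Then $|h_{t,u}|\le Ct^{-\theta}(t+u)^{\theta-1}$. If $k\to\infty$ with $t/k\to x>0$ and $u/k\to y>0$, then*
$$k\,h_{t,u}\to\kappa(x,y):=\frac{\sin\pi d}{\pi}\,\frac{(y/x)^d}{x+y}.$$

*Proof.* See Appendix 4.2. ∎

Let $\mathcal K_k$ and $\mathcal K$ be the operators on $L^2(0,\infty)$ with kernels $k\,h_{\lceil kx\rceil,\lceil ky\rceil}$ and $\kappa(x,y)$. These kernels are dominated by $\bar\kappa(x,y)=Cx^{-\theta}(x+y)^{\theta-1}$. The kernel $\bar\kappa$ is homogeneous of degree $-1$ and satisfies $\int\bar\kappa(1,y)y^{-1/2}dy<\infty$, so it defines a bounded operator (Hardy, Littlewood and Pólya 1952, Theorem 319).

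It follows that $(|h_{t,u}|)$ is bounded on $\ell^2$. By dominated convergence, $\mathcal K_k\to\mathcal K$ and $\mathcal K_k^*\to\mathcal K^*$ strongly. The isometry $(U_kq)(y)=\sqrt k\,q_{\lceil ky\rceil}$ satisfies $U_kH=\mathcal K_kU_k$ and $U_kH^*=\mathcal K_k^*U_k$.

Put $\mathcal H=\mathbf 1_{(0,1)}\mathcal K$ and
$$Q_\gamma(q)=\langle q,(I+\gamma\mathcal H^*\mathcal H)^{-1}q\rangle,\qquad Q_\infty(q)=0 .$$

**Lemma 3.1.2.** *For $q\ne0$, the function $\gamma\mapsto Q_\gamma(q)$ is continuous and decreases strictly to 0. For $\gamma\ge1$, $Q_\gamma(\kappa(1,\cdot))=c(d,\gamma)$.*

*Proof.* See Appendix 4.3. ∎

The next lemma replaces Lemma 2.1.3, and allows the support of $p$ to have gaps.

**Lemma 3.1.3.** *Let $J<\infty$. As $\|v\|\to0$,*
$$\mathbb E\big[\chi(\varepsilon_0)\,G\big((\varepsilon_1,\dots,\varepsilon_k)+\varepsilon_0v\big)\big]=o(\|v\|),$$
*uniformly in $k$, in $v\in\mathbb R^k$ and in measurable $G:\mathbb R^k\to[-1,1]$.*

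*Proof.* See Appendix 4.4. ∎

**Proposition 3.1.1.** *Let $Z_k=\sum_{u\ge1}q^{(k)}_u\varepsilon_{1-u}$, where $U_kq^{(k)}\to q$ in $L^2(0,\infty)$. Then*
$$\mathbb E\big(Z_k-\mathbb E[Z_k|\mathcal F_k]\big)^2\to Q_J(q).$$
*The mean squared error of the best linear predictor of $Z_k$ tends to $Q_1(q)$.*

*Proof.* Fix $\gamma<\infty$, and let $\rho$ and $w$ be given by (6) for $q^{(k)}$. Strong convergence of uniformly bounded nonnegative operators implies strong convergence of their resolvents. So $U_k\rho$ and $U_kw$ converge in $L^2$, and
$$\|\rho\|^2+\|w\|^2/\gamma\to Q_\gamma(q),\qquad \lim_{A\to\infty}\limsup_{k\to\infty}\sum_{u\le k/A}(\rho_u^2+w_u^2)=0.\tag{11}$$
The case $\gamma=1$ is the statement on linear prediction.

*Upper bound.* Let $\phi$ be a $\gamma$-score, and put $\widehat Z_k=\sum_{t\le k}w_t[\phi(Y_t)-\mathbb E\phi(Y_t)]$. Define $R$ as in Lemma 2.1.1, with $\zeta(x)=x-\phi(x)$, $c=w$ and $\xi_t=S_t$. Then
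$$Z_k-\widehat Z_k=\sum_u\rho_u\varepsilon_{1-u}-\sum_tw_t\big[\phi(\varepsilon_t)-\mathbb E\phi(\varepsilon_0)\big]+(R-\mathbb ER).$$
By Lemma 3.1.1, $m_t=\mathbb ES_t^2\le C/t$. Lemma 2.1.1(ii) and (11) give $\operatorname{Var}R\to0$. Hence
$$\limsup\mathbb E(Z_k-\widehat Z_k)^2\le Q_\gamma(q).\tag{12}$$
Letting $\gamma\uparrow J$ gives the upper bound, and settles the case $J=\infty$.

*Lower bound.* Take $\gamma=J<\infty$, and apply Lemma 2.1.2 with $V=V_k$ and $W=\{1,\dots,k\}$. Here $r_{1-u}=\rho_u$ and $r_t=-w_t$, so $\|r\|_J^2\to Q_J(q)$. It remains to prove that $\mathbb E[FN]\to0$, where $N=\sum\rho_u\chi(\varepsilon_{1-u})$.

The variables $F^2$ are uniformly integrable, and $N$ is bounded in $L^2$. By this and (11), we may truncate $F$ at a large level $A$ and discard the terms $u\le k/A$ of $N$, at an arbitrarily small cost in the limit. The truncated variable $F_A$ is a bounded function of $(Y_1,\dots,Y_k)$.

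Let $v_u$ be the $u$-th column of $H_k$. Lemma 3.1.1 gives $\|v_u\|^2\le Ck^{1-2\theta}u^{2\theta-2}$, so
$$\max_{u>k/A}\|v_u\|^2\le C_A/k,\qquad\sum_{u>k/A}\|v_u\|^2\le C_A .$$
Apply Lemma 3.1.3 to each $\varepsilon_{1-u}$, conditionally on the other innovations with nonpositive index. We obtain
$$\Big|\mathbb E\Big[F_A\sum_{u>k/A}\rho_u\chi(\varepsilon_{1-u})\Big]\Big|\le o(1)\sum_{u>k/A}|\rho_u|\,\|v_u\|\le o(1)\,\|\rho\|\sqrt{C_A}\to0.\qquad∎$$

### 3.2 Rate of Convergence of the Next-Step Error

**Theorem 3.2.1.** *Under (LM), for every innovation law with mean 0 and variance 1,*
$$\lim_{k\to\infty}k\Delta_k=c(d,J)=\frac1J\Big[d^2+\frac1{\pi^2}\operatorname{arcsinh}^2\big(\sqrt{J-1}\,\sin\pi d\big)\Big],$$
*the limit being 0 if $J=\infty$. Moreover, let $\phi$ be a $\gamma$-score with $\gamma\ge1$, and let $w$ be the minimiser in (4). Then the predictor*
$$\widehat X_{k+1}=-\sum_{j=1}^ka_jX_{k+1-j}+\sum_{t=1}^kw_t\big[\phi(Y_t)-\mathbb E\phi(Y_t)\big]\tag{13}$$
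*has mean squared error at most $1+c(d,\gamma)/k+o(1/k)$.*

The first sum in (13) is the truncated predictor. With $\phi(x)=x$ and $\gamma=1$, the whole of (13) is the AR($k$) predictor. With $\phi=\psi/J$ and $\gamma=J$ it attains the optimal constant, provided that $\psi$ is $C^2$ with $\psi'$ and $\psi''$ bounded. This covers logistic and Student laws. For other laws, let $\gamma$ increase to $J$ slowly enough with $k$.

*Proof.* Take $q^{(k)}=\sqrt k\,h_{k+1,\cdot}$, so that $Z_k=\sqrt k\,S_{k+1}$. By Lemma 3.1.1, $U_kq^{(k)}$ tends pointwise to $\kappa(1,\cdot)$. It is dominated by $\bar\kappa(1,\cdot)\in L^2$, so it converges in $L^2$. Both statements now follow from Proposition 3.1.1, (12) and Lemma 3.1.2. ∎

The same argument recovers $k\delta_k\to d^2$, and gives
$$k\delta_k(0)\to\|\kappa(1,\cdot)\|^2=\frac{d\tan\pi d}{\pi}.$$
The constant displayed by Godet (2007) for truncation is half of this, because the off-diagonal terms of a double sum are counted once there.

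Combining Theorem 3.2.1 with (10) gives the growth of the entropy.

**Theorem 3.2.2.** *Assume (LM), $p>0$ and $\psi$ Lipschitz. Then*
$$\operatorname{ent}(X_1,\dots,X_n)=n\operatorname{ent}(\varepsilon_0)+\frac12\Big[d^2+\frac1{\pi^2}\operatorname{arcsinh}^2\big(\sqrt{J-1}\,\sin\pi d\big)+o(1)\Big]\log n .$$

*Proof.* Sum the equivalents $\mathcal I_{k+1}-\mathcal I_k\sim Jc(d,J)/(2k)$. ∎

For $J=1$ the bracket reduces to the Fisher–Hartwig exponent $d^2$ (Widom 1973). For every other law covered by the theorem it is strictly larger.

### 3.3 Prediction over a Long Horizon

For one step ahead, the gain concerns a vanishing part of the total error. This is no longer so for the sum $T_{k,n}=X_{k+1}+\dots+X_{k+n}$. Put $\beta_j=b_0+\dots+b_j$. Given the infinite past, the best predictor of $T_{k,n}$ has mean squared error $\nu_n=\sum_{j<n}\beta_j^2$.

**Theorem 3.3.1.** *Assume (LM), and let $n/k\to\alpha\in(0,\infty)$. Let $f_\alpha$ be the function $(1+\alpha-x)^d\,\mathbf 1_{(1,1+\alpha)}(x)$ normalised in $L^2$, and put $q_\alpha=\mathcal K^*f_\alpha$. Then*
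$$\nu_n^{-1}\,\mathbb E\big(T_{k,n}-\mathbb E[T_{k,n}|\mathcal F_k]\big)^2\to1+Q_J(q_\alpha).$$
*For the best linear predictor the limit is $1+Q_1(q_\alpha)$, which is strictly larger unless the innovations are Gaussian. If $J=\infty$, the last $k$ values are asymptotically as useful as the infinite past.*

*Proof.* Since $X_t=\sum_{s=1}^tb_{t-s}Y_s$, the variable $T_{k,n}$ is a linear function of $Y_1,\dots,Y_k$ plus
$$\sum_{i=1}^n\beta_{n-i}\varepsilon_{k+i}+\sum_{i=1}^n\beta_{n-i}S_{k+i}.$$
The first sum has variance $\nu_n$ and is independent of $(\varepsilon_u)_{u\le k}$. The second equals $\sqrt{\nu_n}\,Z_k$ with $q^{(k)}=H^*f^{(k)}$, where $f^{(k)}_t=\nu_n^{-1/2}\beta_{k+n-t}\mathbf 1\{k<t\le k+n\}$.

By Karamata's theorem, $\beta_j\sim L(j)j^d/d$, and so $U_kf^{(k)}\to f_\alpha$ almost everywhere. All these functions have norm 1, so the convergence holds in $L^2$. Thus $U_kq^{(k)}\to q_\alpha$, which is nonzero because $\kappa>0$. Apply Proposition 3.1.1 and Lemma 3.1.2. ∎

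### 3.4 Conclusion

The limits of $k$ times the excess next-step error are as follows.

| Predictor | Limit | Value at $d=0.4$ |
|---|---|---|
| Truncated Wiener–Kolmogorov | $d\tan(\pi d)/\pi$ | 0.392 |
| AR($k$) | $d^2$ | 0.160 |
| Best, with Laplace or Student $t_3$ innovations | $c(d,2)$ | 0.116 |
| Best, with uniform, centred exponential or discrete innovations | $0$ | 0 |

The classical constant $d^2$ is the cost of the missing past only for Gaussian innovations. For every other law, part of it is due to linearity and is removed by (13). When $J=\infty$, all of it is.

We have taken the filter and the innovation law as known, and have not studied the error due to estimating them. For $J=\infty$ we have proved that $\Delta_k=o(1/k)$, but have not found the exact rate.

## 4 Appendix

### 4.1 Proof of Lemma 2.1.1

In both cases $\|M\|\le C_0$. The Efron–Stein inequality gives $\operatorname{Var}R\le\sum_v\mathbb E\operatorname{Var}_vR$, where $\operatorname{Var}_v$ is the variance in $\varepsilon_v$ alone. It holds for countably many variables by martingale convergence.

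Write $R=R_v+f_v(\varepsilon_v)$. Here $R_v$ is the term of index $v$ (zero if $v\notin W$), and $f_v$ is the sum of the other terms, viewed as a function of $\varepsilon_v$. Since $|R_v|\le C|c_v\xi_v|$, we have $\sum\mathbb ER_v^2\le C\sum c_v^2m_v$.

Let $\varepsilon'_v$ be an independent copy of $\varepsilon_v$, and put $D_v=\varepsilon'_v-\varepsilon_v$. By Taylor's formula,
$$f_v(\varepsilon'_v)=f_v(\varepsilon_v)+f_v'(\varepsilon_v)D_v+E_v,\qquad|E_v|\le C\sum_u|c_u|\min\big(|M_{uv}D_v|,\,M_{uv}^2D_v^2\big).$$
Taking the variance in $\varepsilon_v'$ alone yields
$$\mathbb E\operatorname{Var}_vf_v\le2\,\mathbb Ef_v'(\varepsilon_v)^2+2\,\mathbb EE_v^2 .$$

Put $y_u=c_u\zeta'(\varepsilon_u+\xi_u)$ and $y^0_u=c_u\zeta'(\varepsilon_u)$. Then $f_v'(\varepsilon_v)=(M^*y)_v-M_{vv}y_v$, the last term being absent if $v\notin W$. The $y_u^0$ are independent and centred, so $\mathbb E\|M^*y^0\|^2\le C\sum c_u^2m_u$. Moreover,
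$$\mathbb E\|M^*(y-y^0)\|^2\le C_0^2\,\mathbb E\|y-y^0\|^2\le C\sum c_u^2m_u,$$
and $M_{vv}^2\le m_v$. Therefore $\sum_v\mathbb Ef_v'(\varepsilon_v)^2\le C\sum c_u^2m_u$.

In case (i), the Cauchy–Schwarz inequality and $\sum_uM_{uv}^2\le C_0^2$ give $E_v^2\le CD_v^4\sum_uc_u^2M_{uv}^2$. Taking expectations and summing over $v$ proves the claim.

In case (ii), we use
$$|E_v|\le C|D_v|\sum_u|M_{uv}|\,|c_u|\min(1,\sqrt{m_u}\,|D_v|).$$
Only $D_v$ is random on the right. In computing second moments we may thus replace every $D_v$ by $D_0$. The bound on $(|M_{uv}|)$ then gives
$$\sum_v\mathbb EE_v^2\le C\sum_uc_u^2\,\mathbb E\big[D_0^2\min(1,m_uD_0^2)\big].$$
Take $\omega(m)=m+\mathbb E[D_0^2\min(1,mD_0^2)]$. ∎

### 4.2 Proof of Lemma 3.1.1

We use the uniform convergence theorem, Karamata's theorem and Potter's bounds (Bingham, Goldie and Teugels 1987, Chapter 1). Put $n=t+u-1$, so that $h_{t,u}=-\sum_{i<u}b_ia_{n-i}$.

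For $i\le n/2$ we have $|a_{n-i}|\le Cn^{-d-1}/L(n)$, while $\sum_{i\le n}|b_i|\le Cn^dL(n)$. These terms contribute at most $C/n$.

For $i>n/2$ we have $|b_i|\le Cn^{d-1}L(n)$ and $n-i\ge t$, while $\sum_{j\ge t}|a_j|\le Ct^{-d}/L(t)$. These terms contribute at most
$$\frac Cn\Big(\frac nt\Big)^d\frac{L(n)}{L(t)}\le\frac Cn\Big(\frac nt\Big)^\theta .$$
Since $n\ge t$ and $n\ge(t+u)/2$, the bound follows.

Now let $t/k\to x$ and $u/k\to y$. The terms $i\le\eta k$ contribute $O(\eta^d)$ to $\limsup k|h_{t,u}|$. The others form a Riemann sum. Letting $\eta\to0$, we get
$$k\,h_{t,u}\to\frac{d\sin\pi d}{\pi}\int_0^ys^{d-1}(x+y-s)^{-d-1}ds=\frac{\sin\pi d}{\pi(x+y)}\Big[\Big(\frac s{x+y-s}\Big)^d\Big]_0^y=\kappa(x,y).\qquad∎$$

### 4.3 Proof of Lemma 3.1.2

The unitary map $q\mapsto e^{-s/2}q(e^{-s})$ sends $L^2(0,\infty)$ onto $L^2(\mathbb R)$, and $L^2(0,1)$ onto $L^2(\mathbb R_+)$. By homogeneity, it turns $\mathcal K^*$ into convolution with the image of $\kappa(1,\cdot)$. The Fourier transform of that image is
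$$\int_0^\infty y^{i\lambda-1/2}\kappa(1,y)\,dy=\frac{\sin\pi d}{\cos\pi(d+i\lambda)},$$
with squared modulus
$$\mu(\lambda)=\frac{\sin^2\pi d}{\cosh^2\pi\lambda-\sin^2\pi d}>0 .$$
So $\mathcal K$ is injective. Each $\mathcal Kq$ is analytic on $(0,\infty)$, so $\mathcal H$ is injective too. The first assertion follows from the spectral theorem.

The analogue of (6) for $\mathcal H$ and Plancherel's theorem give
$$\gamma\,Q_\gamma(\kappa(1,\cdot))=\min_{w\in L^2(\mathbb R_+)}\frac1{2\pi}\int\big(\gamma\mu|1-\hat w|^2+|\hat w|^2\big)d\lambda .$$
This minimum equals $\frac1{2\pi}\int\log(1+\gamma\mu)\,d\lambda$. That is the formula of Yovits and Jackson (1955), whose proof we recall.

Write $\log(1+\gamma\mu)=\hat l$, with $l$ a real even Schwartz function. Let $\Gamma=\exp\widehat{l\mathbf 1_{\mathbb R_+}}$, so that $|\Gamma|^2=1+\gamma\mu$. Expanding the exponential gives $\Gamma=1+\hat g$, where $g$ is supported, continuous, bounded and integrable on $[0,\infty)$, with $g(0)=l(0)$. The function $1/\Gamma$ has the same form. Hence $\Gamma(1-\hat w)=1+\hat v$ defines a bijection $w\mapsto v$ of $L^2(\mathbb R_+)$.

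The integrand becomes $|\hat v|^2+2\operatorname{Re}\hat g-2\operatorname{Re}(\hat g\hat w)$. The last term has integral 0, because $(g*w)(0)=0$. The middle term equals $\gamma\mu-|\hat g|^2$, so it is integrable, and it is the Fourier transform of $g(|s|)$. By Fourier inversion the minimum, reached at $v=0$, is $g(0)=l(0)$, as claimed.

To evaluate it, put $\Lambda(a)=\frac1{2\pi}\int\log(1+a/\cosh^2\pi\lambda)\,d\lambda$ for $a>-1$. For $a>0$, the substitution $t=\tanh\pi\lambda$ gives
$$\Lambda'(a)=\frac1{2\pi^2}\int_{-1}^1\frac{dt}{1+a(1-t^2)}=\frac{\operatorname{arcsinh}\sqrt a}{\pi^2\sqrt{a(1+a)}} .$$
Thus $\Lambda(a)=\pi^{-2}\operatorname{arcsinh}^2\sqrt a$. By analytic continuation, $\Lambda(-\sin^2\pi d)=-d^2$. Finally,
$$\frac1{2\pi}\int\log(1+\gamma\mu)\,d\lambda=\Lambda\big((\gamma-1)\sin^2\pi d\big)-\Lambda(-\sin^2\pi d)=\gamma\,c(d,\gamma).\qquad∎$$

### 4.4 Proof of Lemma 3.1.3

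Write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$, and let functions of one variable act on vectors coordinatewise. Put
$$g(x)=\mathbb EG(\boldsymbol\varepsilon+xv)=\int G(y)\prod_tp(y_t-xv_t)\,dy .$$
By Fubini's theorem, $g$ is absolutely continuous, with
$$g'(x)=\mathbb E\big[G(\boldsymbol\varepsilon+xv)\,\langle v,\psi(\boldsymbol\varepsilon)\rangle\big].\tag{14}$$
In particular, $|g'|\le\sqrt J\|v\|$.

Fix $\eta>0$, and choose a bounded, Lipschitz, centred $\psi_0$ within $\eta$ of $\psi$ in $L^2(p)$. Put $G_1(y)=G(y)\langle v,\psi_0(y)\rangle$ and $g_1(x)=\mathbb EG_1(\boldsymbol\varepsilon+xv)$. Then
$$|g'(x)-g_1(x)|\le\eta\|v\|+C_\eta|x|\,\|v\|^2 .$$
Formula (14), applied to $G_1$, gives
$$|g_1'(x)|\le\sqrt J\|v\|\,\|G_1(\boldsymbol\varepsilon+xv)\|_2\le C_\eta\|v\|^2(1+|x|\,\|v\|).$$
We use these two bounds when $|x|\,\|v\|\le1$, and the bound on $|g'|$ otherwise. This yields
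$$|g'(x)-g'(0)|\le\|v\|\big(2\eta+C_\eta\min(1,|x|\,\|v\|)\big).$$
Since $\chi$ is orthogonal to $1$ and $x$, we may subtract $g(0)+xg'(0)$ from $g$. Therefore
$$\big|\mathbb E[\chi(\varepsilon_0)g(\varepsilon_0)]\big|\le\|v\|\;\mathbb E\Big[|\varepsilon_0\chi(\varepsilon_0)|\big(2\eta+C_\eta\min(1,|\varepsilon_0|\,\|v\|)\big)\Big].$$
The variable $\varepsilon_0\chi(\varepsilon_0)$ is integrable, and no constant depends on $k$ or $G$. Divide by $\|v\|$, let $\|v\|\to0$, and then let $\eta\to0$. ∎
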